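# Where Should Clients Evaluate the Hessian? Tight Speedups for Hessian-Corrected Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hessian-corrected momentum estimates the change of the gradient along a step from a Hessian at a random point of that step. This estimate is noisy even when the Hessians are exact. We ask how much $n$ clients can reduce the resulting cost. For nonconvex objectives with a Lipschitz $p$th derivative, noisy gradients and exact Hessians, we determine the minimax number of rounds up to logarithmic factors, for every $p$ and $n$.

The cost of the correction falls by a factor $n^{1/(2p)}$ if all clients use the same query points. With distinct points it falls by $n^{1/p}$ for heterogeneous clients and by $n$ for sufficiently similar ones. Thus, for $p\ge2$, heterogeneity rules out a linear speedup even with unlimited communication. A stratified choice of interpolation points attains the optimal rates. The lower bounds hold for all randomized algorithms, with derivatives of every order and additive Gaussian noise of fixed covariance.

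## 1. Introduction

Training on $n$ clients is expected to divide the noise-dependent part of the running time by $n$. First-order nonconvex optimization meets this expectation. Minibatch SGD has a linear speedup however different the clients are, and it sends all of them to the same point.

Sadiev et al. [1] combine error feedback, normalization and Hessian-corrected momentum to find an $\varepsilon$-stationary point in $\tilde{\mathcal O}(\varepsilon^{-3})$ rounds. Their master draws one number $q_t\sim U[0,1]$, and every client evaluates its Hessian at $x^t+q_t(x^{t+1}-x^t)$. Their Theorem 2 contains the factor $\sigma_h/\sqrt n+L$, where $\sigma_h$ measures Hessian noise and $L$ is the smoothness constant. The second summand comes from the random point and does not decrease with $n$.

Existing lower bounds [2, 3, 4] do not explain this summand, because their $\varepsilon^{-3}$ terms vanish with $\sigma_h$. This leads to our question:

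*How much can $n$ clients reduce the cost of recovering gradient differences from Hessians, and where must they query to do so?*

We answer it at every order of smoothness. The common interpolation point is provably suboptimal. Distinct points restore a linear speedup for $L$-smooth functions. With Lipschitz Hessians, the optimal speedup depends on the similarity of the clients and can be as small as $\sqrt n$.

## 2. Preliminaries

**Problem formulation.** We minimize
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}[f_i(x;\xi)],\qquad x\in\mathbb R^d .$$
A *query* $(i,x)$ draws a fresh $\xi\sim\mathcal D_i$ and returns all existing derivatives of order at least one of $f_i(\cdot;\xi)$ at $x$. Function values are not returned.

Fix an integer $p\ge1$. In each *round*, every client answers at most $2p$ queries. These may depend on internal randomness and on all replies from earlier rounds.

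**Assumptions.** Tensor norms are operator norms.

**Assumption 1.** The functions $f_i$ and $f_i(\cdot;\xi)$ are $C^{p+1}$, and $f(0)-\inf f\le\Delta$. For some $0\le\delta\le2L$ and all $x,i$,
$$\|\nabla^{p+1}f(x)\|\le L,\qquad \|\nabla^{p+1}(f_i-f)(x)\|\le\delta .$$

Identical clients have $\delta=0$. Arbitrary clients with $\|\nabla^{p+1}f_i\|\le L$ are covered by $\delta=2L$.

**Assumption 2.** Stochastic gradients and Hessians are unbiased, with
$$\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma_g^2,\qquad \mathbb E\|\nabla^2 f_i(x;\xi)-\nabla^2 f_i(x)\|^2\le\sigma_h^2 .$$

If $\sigma_h=0$, sample losses differ from $f_i$ by affine functions, so all derivatives of order at least two are exact. An example is regularized logistic regression with fixed features and random labels.

**Assumption 3** (used only in Theorem 2). Each $f_i$ has an $L_1$-Lipschitz gradient, and the compressors satisfy $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\alpha)\|v\|^2$ for some $\alpha\in(0,1]$.

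Let $T^\star$ be the least number of rounds in which some algorithm finds $\hat x$ with $\mathbb P(\|\nabla f(\hat x)\|\le\varepsilon)\ge2/3$ on every instance of Assumptions 1 and 2, in every dimension. We assume $2\varepsilon^{p+1}\le L\Delta^p$ throughout, and define
$$\Lambda=\frac{L}{n^p}+\frac{\delta}{n},\qquad 
\mathcal T=\frac{\sigma_g^2}{n\varepsilon^2}+\frac\Delta\varepsilon\Big(\frac L\varepsilon\Big)^{1/p}+\frac\Delta\varepsilon\Big(\frac{\Lambda\sigma_g}{\varepsilon^2}\Big)^{1/p}. \tag{1}$$
The first two terms are the familiar costs of estimating one gradient and of noiseless optimization. We call the third the *correction term*.

Constants $C_p,c_p$, and those hidden in $\mathcal O$ and $\gtrsim$, depend only on $p$. In our results, tildes hide powers of $\log(2n\mathcal T)$.

**Table 1:** The optimal correction term, up to logarithmic factors.

| Setting | $p=1$ | $p=2$ | Speedup for general $p$ |
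|---|---|---|---|
| Common points, any $\delta$ | $\dfrac{\Delta L\sigma_g}{\sqrt n\,\varepsilon^3}$ | $\dfrac{\Delta\sqrt{L\sigma_g}}{n^{1/4}\varepsilon^2}$ | $n^{1/(2p)}$ |
| Arbitrary points, $\delta\asymp L$ | $\dfrac{\Delta L\sigma_g}{n\varepsilon^3}$ | $\dfrac{\Delta\sqrt{L\sigma_g}}{\sqrt n\,\varepsilon^2}$ | $n^{1/p}$ |
| Arbitrary points, $\delta\le L/n^{p-1}$ | $\dfrac{\Delta L\sigma_g}{n\varepsilon^3}$ | $\dfrac{\Delta\sqrt{L\sigma_g}}{n\varepsilon^2}$ | $n$ |

## 3. New method and upper bounds

For a step $s$ from $x$, put $\phi_i(q)=\nabla^2f_i(x+qs)s$. Then $\int_0^1\phi_i=\nabla f_i(x+s)-\nabla f_i(x)$.

For an interval $I$, let $\Pi_I$ be Lagrange interpolation at the $p-1$ points that divide $I$ into $p$ equal parts, with $\Pi_I=0$ if $p=1$. Write $\Pi=\Pi_{[0,1]}$ and
$$Q_{I,q}\phi=\phi(q)-(\Pi_I\phi)(q)+\frac1{|I|}\int_I\Pi_I\phi .$$

The master draws a uniform permutation $\tau$ of $\{1,\dots,n\}$. Client $i$ independently draws $q_i$ uniformly from $I_i=[(\tau(i)-1)/n,\ \tau(i)/n]$ and forms
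$$h_i=\int_0^1\Pi\phi_i+Q_{I_i,q_i}(\phi_i-\Pi\phi_i). \tag{2}$$
This is a linear combination of at most $2p-1$ values of $\phi_i$. Each value is replaced by a fresh stochastic Hessian-vector product. For $p\le2$ the interpolation terms cancel, leaving
$$h_i=\nabla^2f_i(x+q_is;\xi_i)\,s .$$

**Algorithm 1: Stratified Hessian-corrected momentum**

1. **Input:** $\gamma$, $T$, $B$. Set $\eta=1/B$ and $x^0=0$.
2. Set $v_i^0=g_i^0$ to the mean of $B$ stochastic gradients of client $i$ at $x^0$. Write $v^t,g^t$ for averages over clients.
3. **For** $t=0,\dots,T-1$:
   - The master sets $x^{t+1}=x^t+s^t$ using one of two rules.
     - *Normalized rule:* $s^t=-\gamma g^t/\|g^t\|$, or $s^t=0$ if $g^t=0$.
     - *Taylor rule:* $s^t$ minimizes $\mathcal M_t(s)+\frac\varepsilon2\|s\|$ over $\|s\|\le\gamma$. Here $\mathcal M_t(s)=\langle v^t,s\rangle+\sum_{r=2}^p A_r^t[s]^r/r!$, and $A_r^t$ averages the clients' sampled $r$th derivatives at $x^t$.
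   - Client $i$ computes $h_i^t$ from (2) and sets $v_i^{t+1}=(1-\eta)(v_i^t+h_i^t)+\eta\nabla f_i(x^{t+1};\xi_i^{t+1})$.
   - Under the normalized rule, client $i$ sends only $c_i=\mathcal C(v_i^{t+1}-g_i^t)$ and sets $g_i^{t+1}=g_i^t+c_i$.
4. **Output:** $\hat x$ chosen uniformly from $x^1,\dots,x^T$.

The algorithm uses at most $B+T$ rounds. In both theorems,
$$B=\max\{1,\lceil C_p\sigma_g^2/(n\varepsilon^2)\rceil\},\qquad T=\lceil12\Delta/(\varepsilon\gamma)\rceil,$$
where $C_p$ is chosen large and then $c_p$ small. A ratio with zero denominator is $+\infty$.

**Theorem 1 (Taylor rule).** Let Assumptions 1 and 2 hold, with $p\le2$ or $\sigma_h=0$. Take
$$\gamma=c_p\min\Big\{\Big(\frac\varepsilon L\Big)^{1/p},\ \Big(\frac{\varepsilon^2}{\Lambda\sigma_g}\Big)^{1/p},\ \frac{n\varepsilon^2}{\sigma_g\sigma_h},\ \frac\varepsilon{\sigma_h}\Big\}.$$
Then $\mathbb P(\|\nabla f(\hat x)\|\le\varepsilon)\ge2/3$, and the number of rounds is
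$$\mathcal O\Big(\mathcal T+\frac{\Delta\sigma_g\sigma_h}{n\varepsilon^3}+\frac{\Delta\sigma_h}{\varepsilon^2}\Big).$$

The Taylor rule communicates derivative tensors. The normalized rule needs only one compressed vector per client and round after initialization.

**Theorem 2 (Normalized rule).** Let Assumptions 1–3 hold and $\varepsilon\le\alpha\sigma_g/n$. Take
$$\gamma=c_p\min\Big\{\frac{\alpha\varepsilon}{L_1},\ \Big(\frac{\varepsilon^2}{\Lambda\sigma_g}\Big)^{1/p},\ \frac{n\varepsilon^2}{\sigma_g\sigma_h}\Big\}.$$
Then $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$, and the number of rounds is
$$\mathcal O\Big(\frac{\sigma_g^2}{n\varepsilon^2}+\frac\Delta\varepsilon\Big(\frac{\Lambda\sigma_g}{\varepsilon^2}\Big)^{1/p}+\frac{\Delta\sigma_g\sigma_h}{n\varepsilon^3}+\frac{\Delta L_1}{\alpha\varepsilon^2}\Big).$$

For $p=1$ we may take $L_1=L+\delta$, and the correction term absorbs the last term. Compression then costs only a constant factor.

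## 4. Lower bounds

**Theorem 3 (Lower bound).** For every $p$ and $n$,
$$T^\star=\tilde\Omega\Big(\mathcal T+\frac{\Delta\sigma_g}{n\varepsilon^3}\min\big\{\sigma_h,\ \sigma_g(L/\varepsilon)^{1/p}\big\}\Big).$$
The bound $\tilde\Omega(\mathcal T)$ already holds for $C^\infty$ losses $f_i(x;\xi)=f_i(x)+\langle\xi,x\rangle$, where $\xi$ is a centered Gaussian vector with known, fixed covariance.

**Corollary 4 (Optimal speedups).**

(a) If $\sigma_h=0$, then $T^\star=\tilde\Theta(\mathcal T)$.

(b) If $p\le2$, $\varepsilon\le\sigma_g/n$ and $\sigma_h\le\sigma_g(L/\varepsilon)^{1/p}$, then
$$T^\star=\tilde\Theta\big(\mathcal T+\Delta\sigma_g\sigma_h/(n\varepsilon^3)\big).$$

(c) If $\sigma_h=0$ and all clients must query the same points in each round, the optimal number of rounds is given by (1) with $\Lambda$ replaced by $L/\sqrt n$, up to logarithmic factors.

For example, let $p=2$, $\sigma_h=0$ and $\Delta=L=\sigma_g=1$. Up to logarithms, the optimal numbers of rounds for identical clients, heterogeneous clients and common query points are, respectively,
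$$\varepsilon^{-3/2}+\frac1{n\varepsilon^2},\qquad \varepsilon^{-3/2}+\frac1{\sqrt n\,\varepsilon^2},\qquad \varepsilon^{-3/2}+\frac1{n^{1/4}\varepsilon^2}.$$

Part (c) applies to the method of [1]. No tuning or sharper analysis can give its correction term a linear speedup.

If each sample could be evaluated at two points, as in STORM [8], gradient differences would be exact when $\sigma_h=0$. The proof of Theorem 1 would then give (1) without its third term. Derivatives of all orders at one point are therefore polynomially weaker than a second evaluation of the same sample.

## 5. Conclusion

The choice of interpolation points determines the speedup of Hessian-corrected methods. Stratification is optimal, and it achieves a linear speedup of the correction term exactly when $\delta$ is at most of order $L/n^{p-1}$, up to logarithms.

The results have several limits. Our stepsizes use the problem parameters, and our lower bounds exclude function values. For $p\ge3$, the matching upper bound requires $\sigma_h=0$. For $p=2$ and $\delta\asymp L$, the correction term exceeds the Hessian-noise term only when $\sigma_h\lesssim\varepsilon\sqrt{nL/\sigma_g}$. The optimal dependence on compression for $p\ge2$ remains open.

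## Appendix A. Related work

**Second-order momentum.** Hessian corrections of gradient estimates are studied in [2, 6], and momentum with a random interpolation point in [7, 3, 1]. The bound of [2] contains the term $\Delta\sqrt L\,\sigma_g/\varepsilon^{5/2}$, with $L$ the Hessian Lipschitz constant. Theorem 1 reduces it to $\Delta\sqrt{L\sigma_g}/\varepsilon^2$ already for one client. The bounds in [3] match when the gradient Lipschitz constant is at most $\sigma_h$. The authors of [5] note that the fluctuation caused by a random step survives at $\sigma_h=0$.

**Error feedback and steps.** Our compression analysis follows [1], which builds on EF21 [9] and normalized momentum [10]. The Taylor rule is a variant of regularized higher-order steps [17].

**Lower bounds.** The noiseless rate is due to [11], and first-order stochastic and distributed bounds appear in [12, 13]. The term involving $\sigma_h$ originates in [2], where the derivative estimators need not come from one sample loss. Chen et al. [4], and the work of Wu et al. discussed there, treat derivatives of a common loss. Our contribution is the correction term and its dependence on $n$ and $\delta$. We use the monotone chain idea of [11] and hidden sign vectors of logarithmic length, as in [4].

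**Randomized integration.** Interpolation combined with Monte Carlo, and lower bounds from many small random bumps, go back to Bakhvalov [14]. Assigning strata by a random permutation is the idea behind Latin hypercube sampling [15] and correlated quantization [16].

## Appendix B. Contributions

- **Tight round complexity.** For exact Hessians, we characterize the dependence on the number of clients and their similarity at every order of smoothness.
- **Two separations.** Common query points are polynomially suboptimal. For $p\ge2$, heterogeneity also has a polynomial cost, despite full participation and unlimited communication.
- **A hard instance with additive noise.** All stages of our chain read their hidden signs through the same few coordinates. Fixed Gaussian noise on those coordinates therefore obstructs every stage.

## Appendix C. Technical lemmas

**Basic facts.** With suprema over $I$, Lagrange interpolation satisfies
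$$\|\Pi_I\phi\|_\infty\le C_p\|\phi\|_\infty,\qquad \|\phi-\Pi_I\phi\|_\infty\le|I|^{p-1}\|\phi^{(p-1)}\|_\infty. \tag{3}$$
The vector-valued versions follow by testing against unit vectors. In particular, the coefficients in (2) are bounded by $C_p$. For $q$ uniform on $I$, we have $\mathbb E\,Q_{I,q}\phi=|I|^{-1}\int_I\phi$.

**Lemma 5.** If $\|s\|\le\gamma$, then $\mathbb Eh_i=\nabla f_i(x+s)-\nabla f_i(x)$, and $\bar h=\frac1n\sum_ih_i$ satisfies
$$\mathbb E\|\bar h-\mathbb E\bar h\|^2\le V^2:=C_p\big(n\Lambda^2\gamma^{2p}+\sigma_h^2\gamma^2/n\big).$$

*Proof.* Unbiasedness holds because $I_i$ is a uniform stratum. Given all query points, the Hessian errors are centered and independent, so they contribute at most $C_p\sigma_h^2\gamma^2/n$.

For the noiseless part, write $\phi_i=\phi+\psi_i$ with $\phi=\frac1n\sum_i\phi_i$. Then $\|\phi^{(p-1)}\|_\infty\le L\gamma^p$ and $\|\psi_i^{(p-1)}\|_\infty\le\delta\gamma^p$. Since (2) is linear, we treat the two parts separately.

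Given $\tau$, the part of $\bar h$ coming from $\phi$ has mean $\int_0^1\phi$, because every stratum is used once. It is an average of $n$ independent terms. By (3), each has variance at most $(L\gamma^p/n^{p-1})^2$. This part therefore has variance at most $L^2\gamma^{2p}/n^{2p-1}$.

For the other part, let $X_i=Q_{I_i,q_i}(\psi_i-\Pi\psi_i)$. By (3), $\|X_i\|\le\beta:=C_p\delta\gamma^p$. Put $Y_i=X_i-\mathbb EX_i$ and $y_i(a)=\mathbb E[Y_i\mid\tau(i)=a]$. Then $\sum_ay_i(a)=0$ and $\sum_a\|y_i(a)\|^2\le n\beta^2$. For $i\ne i'$,
$$\mathbb E\langle Y_i,Y_{i'}\rangle=-\frac{1}{n(n-1)}\sum_a\langle y_i(a),y_{i'}(a)\rangle\le\frac{\beta^2}{n-1}.$$
Hence $\mathbb E\|\frac1n\sum_iY_i\|^2\le2\beta^2/n$. Combining the parts proves the lemma. ∎

**Lemma 6.** The error $e^t=v^t-\nabla f(x^t)$ satisfies
$$\mathbb E\|e^t\|^2\le\frac{\sigma_g^2}{nB}+(B-1)V^2 .$$

*Proof.* Given the history up to the choice of $s^t$, the correction error and the new gradient noise are centered and independent. Thus
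$$\mathbb E\|e^{t+1}\|^2\le(1-\eta)\mathbb E\|e^t\|^2+(1-\eta)^2V^2+\eta^2\sigma_g^2/n .$$
The claim follows by induction, since $\mathbb E\|e^0\|^2\le\sigma_g^2/(nB)$ and $(1-\eta)^2/\eta\le B-1$. ∎

## Appendix D. Upper bounds

Since $B-1\le C_p\sigma_g^2/(n\varepsilon^2)$, Lemma 6 gives
$$\mathbb E\|e^t\|\le\frac{\sigma_g}{\sqrt{nB}}+\mathcal O\Big(\frac{\Lambda\sigma_g\gamma^p}{\varepsilon}+\frac{\sigma_g\sigma_h\gamma}{n\varepsilon}\Big)\le\frac\varepsilon{48} \tag{4}$$
under the parameters of either theorem.

### D.1. Proof of Theorem 1

Let $\zeta_t=\sup_{\|s\|\le\gamma}\|\nabla f(x^t+s)-\nabla\mathcal M_t(s)\|$. Any derivatives of order at least three in the model are exact. Taylor's theorem and (4) give
$$\mathbb E\zeta_t\le\mathbb E\|e^t\|+L\gamma^p+\sigma_h\gamma\le\varepsilon/24 .$$

Comparison with $s=0$ shows $\mathcal M_t(s^t)\le-\frac\varepsilon2\|s^t\|$. Hence
$$f(x^{t+1})-f(x^t)\le-\tfrac\varepsilon2\|s^t\|+\gamma\zeta_t .$$
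Summing and taking expectations,
$$\frac1T\sum_{t<T}\mathbb P(\|s^t\|=\gamma)\le\frac{2\Delta}{\varepsilon\gamma T}+\frac1{12}\le\frac14 .$$

If $\|s^t\|<\gamma$, optimality gives $\|\nabla\mathcal M_t(s^t)\|\le\varepsilon/2$. Then $\|\nabla f(x^{t+1})\|\le\varepsilon$ unless $\zeta_t>\varepsilon/2$, which has probability at most $1/12$. The total failure probability is at most $1/3$. Substituting $\gamma$ into $B+T$ gives the round bound. ∎

### D.2. Proof of Theorem 2

Each $h_i^t$ is unbiased and has second moment $\mathcal O((L_1+\sigma_h)^2\gamma^2)$. The recursion of Lemma 6, applied to one client, gives
$$\eta\,\mathbb E\|v_i^t-\nabla f_i(x^t)\|\le\eta\sigma_g+\mathcal O((L_1+\sigma_h)\gamma).$$
The momentum update then implies
$$\mathbb E\|v_i^{t+1}-v_i^t\|\le\omega:=2\eta\sigma_g+\mathcal O((L_1+\sigma_h)\gamma).$$

By contractivity,
$$\mathbb E\|g_i^{t+1}-v_i^{t+1}\|\le\sqrt{1-\alpha}\,\big(\mathbb E\|g_i^t-v_i^t\|+\omega\big),$$
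so $\mathbb E\|g_i^t-v_i^t\|\le2\omega/\alpha$. The condition $\varepsilon\le\alpha\sigma_g/n$ gives $\eta\sigma_g\le\alpha\varepsilon/C_p$ and $\sigma_h\gamma\le c_p\alpha\varepsilon$. Together with (4), this yields $\mathbb E\|g^t-\nabla f(x^t)\|\le\varepsilon/12$.

The standard inequality for normalized steps [10] is
$$f(x^{t+1})\le f(x^t)-\gamma\|\nabla f(x^t)\|+2\gamma\|g^t-\nabla f(x^t)\|+L_1\gamma^2/2 .$$
Sum it over $t=0,\dots,T$, using one extra step only in the analysis. We obtain
$$\mathbb E\|\nabla f(\hat x)\|\le\frac{\Delta}{\gamma T}+\frac\varepsilon3+L_1\gamma\le\varepsilon .\qquad∎$$

## Appendix E. Lower bounds

The hard function has $k$ stages. Passing a stage requires learning the signs of $D$ slopes. Each slope is an average over clients of a sum of $m$ random increments. Exact higher derivatives reveal only one increment at a time.

### E.1. Construction

Fix a nondecreasing $C^\infty$ function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
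$$S(t)=\int_0^t\Gamma(3-|s|)\,ds,\qquad R(t)=\int_0^{|t|}\Gamma(s-1)\,ds,$$
$$\chi(t)=\operatorname{sign}(t)\,\Gamma(|t|-1)\,\Gamma(4-|t|),\qquad \kappa=\frac1{96\|\chi'\|_\infty}\le\frac1{96}.$$
Note that $|S|\le3$ and $S(t)=t$ on $[-2,2]$.

For $0\le j\le k+1$, let
$$\rho_j(t)=\Gamma(t-10j+3)\,\Gamma(10j+13-t),\qquad G_j(t)=\int_0^t\rho_j .$$
The first factor of $\rho_j$ is omitted for $j=0$ and the second for $j=k+1$. At every $t$, some $\rho_j(t)$ equals $1$. Also $0\le G_j\le16$ for $1\le j\le k$.

The variables are $z\in\mathbb R^{k\times D}$ and $w\in\mathbb R^D$. Draw independent uniform signs $\theta_{jl},\pi_{jl}$ and set $\vartheta_{jl}=\theta_{jl}\pi_{jl}$. For $1\le j\le k$, put
$$u_j=\frac1D\sum_{l=1}^D\vartheta_{jl}S(z_{jl}),\qquad P_j=\Gamma(2u_j-1),$$
and let $P_0=1$, $P_{k+1}=0$. The part shared by all clients is
$$\begin{aligned}F(z,w)={}&\sum_{l=1}^D\sum_{j=0}^{k+1}(1-2P_j)G_j(w_l)\\
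&+\sum_{l=1}^D\sum_{j=1}^k\Big[R(z_{jl})-(P_j+P_{j+1})\big(3+\vartheta_{jl}S(z_{jl})\big)\Big]\\
&-\kappa\sum_{l=1}^D\sum_{j=1}^kP_{j-1}\big(3+\pi_{jl}\chi(w_l-10j)S(z_{jl})\big).\end{aligned}$$

Fix $\nu\ge0$ and $n'\in\{1,n\}$, and let $m=\max\{1,\lceil4\nu^2D/n'\rceil\}$. Draw standard Gaussians $Z_{ijlb}$ for $1\le b\le m$. They are independent, except that all clients share the same array when $n'=1$. Define
$$a_{ijlb}=\frac{\theta_{jl}+\nu Z_{ijlb}}{2m},\qquad 
\mu_{il}(t)=\sum_{j=1}^k\sum_{b=1}^m a_{ijlb}\,\Gamma\big(m(4-|t-10j|)-b+1\big).$$
The unscaled sample losses are
$$\hat f_i(z,w;\xi)=F(z,w)-\sum_{l=1}^D\int_0^{w_l}\mu_{il}+\frac\nu2\langle\xi,w\rangle,\qquad\xi\sim\mathcal N(0,I_D).$$
The arrays $\theta,\pi,Z$ belong to the instance. Only $\xi$ is redrawn at each query. Write $\hat f_i$ for the expected losses and $\hat f$ for their average.

Call $(10j-4,10j+4)$ *cell $j$*. At any $t$, at most one summand of $\mu_{il}$ has a nonzero derivative of some positive order.

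Let bars denote averages over clients. Call the instance *regular* if, for all indices,
$$|Z_{ijlb}|\le\sqrt D,\qquad \Big|\sum_{b'\le b}\bar Z_{jlb'}\Big|\le\sqrt{mD/n'} .$$
By Gaussian tail bounds, regularity fails with probability at most $4nkDm\,e^{-D/2}$.

In cell $j$, the value $\bar\mu_l(t)$ is a convex combination of two consecutive partial sums of the $\bar a_{jlb}$. On a regular instance, the Gaussian part of each partial sum is at most $1/4$ in absolute value. Hence
$$|\bar\mu_l|\le\tfrac34\ \text{ everywhere},\qquad \theta_{jl}\bar\mu_l(t)\ge\tfrac14\ \text{ for }|t-10j|\le3. \tag{5}$$

**Lemma 7.** A regular instance has the following properties.

(a) $\hat f(0)-\inf\hat f\le48kD$.

(b) $\|\nabla^{p+1}\hat f_i\|\le C_pD^{p+1}(1+\nu)m^{p-1}$ for every $i$.

(c) If $P_k=0$, then $\|\nabla\hat f(z,w)\|>\kappa/2$.

*Proof.* (a) We have $\hat f(0)\le0$. Since $-G_0\ge-13$ and $G_{k+1}\ge0$, termwise bounds give $F\ge-D(13+16k+12k+k)\ge-42kD$. By (5), $|\int_0^t\bar\mu_l|\le6k$.

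(b) Every partial derivative of $F$ of order $p+1$ is $\mathcal O(D)$. A nonzero partial involving $z_{jl}$ can involve only $w$ and the blocks $j-1,j,j+1$ of $z$. At a given point, a nonzero partial involving $w_l$ can involve only $w_l$ and a bounded number of blocks of $z$.

So each slice of $A=\nabla^{p+1}F$, obtained by fixing one index, has absolute sum $\mathcal O(D^{p+1})$. For a unit vector $v$, the inequality $|v_{a_1}\cdots v_{a_{p+1}}|\le(v_{a_1}^2+v_{a_2}^2)/2$ bounds $|A[v]^{p+1}|$ by the largest slice sum. For symmetric tensors this bounds the operator norm.

The remaining part of $\nabla^{p+1}\hat f_i$ is diagonal, with entries of size $|\mu_{il}^{(p)}|\le C_p(1+\nu\sqrt D)m^{p-1}$.

(c) Suppose that $P_k=0$ and $\|\nabla\hat f\|\le\kappa/2$. Viewed as a function of the separate variables $P_1,\dots,P_k$, the expression $F$ is nonincreasing in each. Also, $P_j$ is nondecreasing in $\vartheta_{jl}z_{jl}$. Therefore
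$$\vartheta_{jl}\,\partial_{z_{jl}}\hat f\le R'(\vartheta_{jl}z_{jl})-S'(z_{jl})\,\Phi_{jl},$$
where
$$\Phi_{jl}=P_j+P_{j+1}+\kappa P_{j-1}\theta_{jl}\chi(w_l-10j).$$
If $\Phi_{jl}\ge\kappa$ and $\vartheta_{jl}z_{jl}\le1$, the right side is at most $-\kappa$. Indeed, $S'=1$ and $R'\le0$ on $[-2,1]$, while $R'=-1$ below $-2$. Our supposition excludes this, so
$$\Phi_{jl}\ge\kappa\ \text{ for all }l\quad\Longrightarrow\quad P_j=1. \tag{6}$$

In particular, $P_j+P_{j+1}\ge1/16$ implies $P_j=1$. Let $J\le k$ be the first index with $P_J<1/16$. Then $P_j=1$ for $j<J$, and by induction $P_j<1/16$ for all $j\ge J$.

Fix $l$. Put $y=w_l-10J$ and $H=\sum_j(1-2P_j)\rho_j(w_l)$. The last line of $F$ contributes at most $3\kappa\|\chi'\|_\infty=1/32$ to $|\partial_{w_l}\hat f|$. Thus
$$|H-\bar\mu_l(w_l)|\le\tfrac1{32}+\tfrac\kappa2<\tfrac18. \tag{7}$$
The definition of $\rho_j$ gives:

- $H\le-1$ for $y\le-3$, and $H\ge7/8$ for $y\ge3$;
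- $H\le0$ for $-3\le y\le2$, and $H\ge-1/8$ for $-2\le y\le3$.

By (5) and (7), we must have $y\in(2,3)$ if $\theta_{Jl}=1$, and $y\in(-3,-2)$ if $\theta_{Jl}=-1$. In both cases $\chi(y)=\theta_{Jl}$.

Since $P_{J-1}=1$, it follows that $\Phi_{Jl}\ge\kappa$ for every $l$. Now (6) gives $P_J=1$, a contradiction. ∎

### E.2. The cost of passing the stages

Order the queries within each round, and treat the output as one more query in round $T+1$. A query *opens* stage $j$ if $u_j\ge1/2$ there.

**Lemma 8.** Consider an algorithm with $T$ rounds and at most $N$ queries, including its output. Outside an event of probability at most
$$k^2Ne^{-D/72}+k\sqrt N\,e^{-D/288},$$
the output can open stage $k$ only if $T+1\ge k$ and $N\ge k\nu^2/288$.

*Proof.* Condition on the algorithm's internal randomness. At a point chosen independently of $\vartheta_j$, Hoeffding's inequality gives
$$\mathbb P(u_j\ge1/2)\le e^{-D/72}. \tag{8}$$

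Let $F^j$ be $F$ with $P_j,\dots,P_k$ replaced by zero. It depends only on $\vartheta_1,\dots,\vartheta_{j-1}$ and $\pi_1,\dots,\pi_j$. Let *run $j$* be the execution with $F^j$ in place of $F$, using the same $\mu_{il}$ and noise.

The functions $F$ and $F^j$ agree near any point that opens no stage $\ge j$. Hence the true run and run $j$ make the same queries through the first round in which such a stage is opened.

*Step 1: Stages cannot be skipped.* For $j'>j$, the unused signs $\pi_{j'}$ make $\vartheta_{j'}$ independent of run $j$. By (8), that run opens a stage beyond $j$ with probability at most $kNe^{-D/72}$.

*Step 2: Each stage needs many observations.* Assume $\nu>0$. A *visit* to cell $j$ is a query together with an index $l$ for which $w_l$ lies in that cell. Put $K=\nu^2D/288$. Let $E_j$ be the event that a query of run $j$ opens stage $j$ although the preceding queries made at most $K$ visits to cell $j$.

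Condition on $\pi$ and on the signs and Gaussians of all other cells. We may draw the noise coordinates not attached to visits to cell $j$ from a separate stream, and condition on it too.

The replies are now determined by at most two scalar observations per visit: one coefficient $a_{ijlb}$, and the noisy slope $\mu_{il}(w_l)-\frac\nu2\xi_l$. Discard repeated observations of a coefficient. Stop before answering a query that would bring the number of visits above $K$.

For $\theta\in\mathbb R^D$, let $\mathbb P_\theta$ be the law of these observations when $\theta$ replaces $\theta_j$ in the coefficients. Each observed functional, and the decision to stop, is determined by earlier observations. By the chain rule for densities, the likelihood of a realized sequence equals the Gaussian likelihood for the same functionals fixed in advance.

For those fixed functionals, the observation vector has the form $A\zeta+M\theta$. Here $\zeta$ collects the standard Gaussians $Z$ and $\xi$, and $A$ has full row rank.

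Let $\theta\in\{\pm1\}^D$. The mean $M\theta$ can be written as $Ah$ using the following shift $h$ of $\zeta$:

- Add $\theta_l/\nu$ to every $Z_{ijlb}$ whose coefficient was observed.
- In each observed slope, the unobserved coefficients contribute a mean of absolute value at most $1/2$. Reproduce it by shifting that observation's $\xi_l$ by at most $1/\nu$.

At most $2K$ entries are shifted. Consequently, for every realized sequence,
$$I:=(M\theta)^\top(AA^\top)^{-1}M\theta\le\|h\|^2\le\frac{2K}{\nu^2}=\frac D{144}.$$
The Gaussian likelihood ratio $\mathcal R_\theta=d\mathbb P_\theta/d\mathbb P_0$ satisfies $\mathcal R_\theta^2=e^{I}\mathcal R_{2\theta}$. Hence $\mathbb E_0\mathcal R_\theta^2\le e^{D/144}$.

Under $\mathbb P_0$, the queries are independent of the uniform signs $\theta_j$, and so of $\vartheta_j$. By (8), $E_j$ then has probability at most $Ne^{-D/72}$. Cauchy–Schwarz, applied jointly over signs and observations, gives
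$$\mathbb P(E_j)\le\sqrt N\,e^{-D/288}.$$

*Step 3: Counting.* Exclude the events of Steps 1 and 2 for all $j$, and suppose the output opens stage $k$. The first round that opens a stage $\ge j$ opens no stage beyond $j$. These $k$ rounds are distinct, so $T+1\ge k$.

If $\nu>0$, every cell also receives more than $K$ visits. The cells are disjoint, so a query makes at most $D$ visits in total. Thus $ND\ge kK$. ∎

### E.3. Proof of Theorem 3

Consider an algorithm that succeeds in $T$ rounds. The claimed bound is at most $2\mathcal T^2$, so we may assume $T\le2\mathcal T^2$.

**Mean estimation.** Give all clients one of the two scalar losses
$$\frac{\varepsilon^2}{\Delta}x^2\pm2\varepsilon x+\sigma_g\xi x,\qquad\xi\sim\mathcal N(0,1).$$
Both satisfy the assumptions, and their sets of $\varepsilon$-stationary points are disjoint. Success requires total variation at least $1/3$ between the two laws of the replies, so at least one query is needed. For $\sigma_g>0$, each query contributes KL divergence $8\varepsilon^2/\sigma_g^2$. Pinsker's inequality gives
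$$T\gtrsim1+\frac{\sigma_g^2}{n\varepsilon^2}. \tag{9}$$

**Scaling.** For a length $\ell\ge(\varepsilon/L)^{1/p}$ chosen below, set
$$f_i(x;\xi)=\frac{2\varepsilon\ell}{\kappa}\hat f_i(x/\ell;\xi),\qquad 
k=\Big\lfloor\frac{\kappa\Delta}{96\varepsilon\ell D}\Big\rfloor,\qquad D=\lceil C_p\log(2n\mathcal T)\rceil .$$
We use $\nu=0$ or $\nu=\kappa\sigma_g/(\varepsilon\sqrt D)$, so the gradient variance is at most $\sigma_g^2$.

By Lemma 7, a regular instance has gap at most $\Delta$, and every $\varepsilon$-stationary point opens stage $k$. Moreover,
$$\|\nabla^{p+1}f_i\|\le C_pD^{p+1}\,\varepsilon(1+\nu)m^{p-1}/\ell^p. \tag{10}$$

We have $k\le\mathcal T$, $m\le1+n\mathcal T$ and $N=2pnT+1$. For a large enough constant in $D$, irregularity and the exceptional event of Lemma 8 each have probability at most $1/10$.

Suppose regular instances satisfy Assumption 1 and $k\ge1$. The instance is regular and the algorithm succeeds with probability at least $3/5$, so both inequalities of Lemma 8 must hold. Combining them with (9), which also covers $k=0$, gives
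$$T\gtrsim\frac{\Delta}{\varepsilon\ell D},\qquad\text{and, if }\nu>0,\qquad T\gtrsim\frac{\Delta\sigma_g^2}{n\varepsilon^3\ell D^2}. \tag{11}$$

**The noiseless term.** Take $\nu=0$, $n'=1$ and $\ell^p=C_pD^{p+1}\varepsilon/L$. The clients are identical, and (10) verifies Assumption 1. The first bound in (11) gives the second term of (1).

**The correction term.** If $\sigma_g\le n\varepsilon$, then $\Lambda\sigma_g/\varepsilon^2\le3L/\varepsilon$, and the noiseless term suffices. Otherwise take $\nu=\kappa\sigma_g/(\varepsilon\sqrt D)$. Then
$$1+\nu\le\frac{2\sigma_g}{\varepsilon},\qquad m\le\frac{2\sigma_g^2}{n'\varepsilon^2}.$$
For $0<L'\le L$, choose
$$\ell^p=C_pD^{p+1}\,\frac{\sigma_g}{L'}\Big(\frac{\sigma_g^2}{n'\varepsilon^2}\Big)^{p-1}.$$
By (10), $\|\nabla^{p+1}f_i\|\le L'$. Whenever Assumption 1 holds, (11) gives
$$T=\tilde\Omega\Big(\frac{n'}{n}\cdot\frac\Delta\varepsilon\Big(\frac{L'\sigma_g}{n'\varepsilon^2}\Big)^{1/p}\Big).$$
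Two choices satisfy that assumption:

- With $(n',L')=(1,L)$, the clients are identical. This gives the correction term with $L/n^p$ in place of $\Lambda$.
- With $(n',L')=(n,\delta/2)$ and $\delta>0$, we have $\|\nabla^{p+1}f\|\le L$ and $\|\nabla^{p+1}(f_i-f)\|\le\delta$. This gives the term with $\delta/n$ in place of $\Lambda$.

Taking the larger bound completes the proof that $T=\tilde\Omega(\mathcal T)$. All instances used so far have additive Gaussian noise.

**The Hessian-noise term.** Let $\sigma_g,\sigma_h>0$ and keep the same positive $\nu$. Now take $m=1$, remove the linear noise, and redraw $Z$ at every query.

The expected losses are those of the instance with $\nu=0$. After scaling, the gradient variance is at most $\sigma_g^2$ and the Hessian variance is $\mathcal O(\sigma_g^2/\ell^2)$. Each visit reveals one fresh value $\theta_{jl}+\nu Z$, so the proof of Lemma 8 applies with $I\le K/\nu^2$.

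The choice
$$\ell=C_p\max\{\sigma_g/\sigma_h,\ (D^{p+1}\varepsilon/L)^{1/p}\}$$
satisfies both assumptions, and (11) gives the remaining term. ∎

### E.4. Proof of Corollary 4

Parts (a) and (b) follow by comparing Theorems 1 and 3. In (b), the condition $\varepsilon\le\sigma_g/n$ absorbs the term $\Delta\sigma_h/\varepsilon^2$.

For (c), the average of the replies at a common point is the reply of a single client with objective $f$ and gradient variance at most $\sigma_g^2/n$. Theorem 1, applied to this client, gives the upper bound.

Conversely, take the one-client hard families of Theorem 3 at variance $\sigma_g^2/n$. Give the same objective to all $n$ clients, and multiply the noise covariance by $n$. At a common point, the deviations of the $n$ Gaussian replies from their mean are independent of that mean, and their law does not depend on the objective.

One client can therefore simulate all $n$ replies from its own. Any algorithm with common query points thus yields a one-client algorithm for those families with the same number of rounds, and the lower bound follows. ∎
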